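# Dynamic resource allocation in make-to-stock systems: an order-optimal policy and the limits of index heuristics

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider $K$ products which are made to stock from one divisible resource. Demands are Poisson, production is Markovian at rates which are arbitrary concave functions of the resource allocated, and storage and backordering are unlimited with linear costs. Suppose that each product would be worth stocking if it had the facility to itself. We show that a convex programme in $K$ variables determines the optimal cost, and yields an explicit policy attaining it, to within a factor $O(1+\log\kappa)$. Here $\kappa$ is the largest ratio between the two inventory cost rates of a product. The factor is independent of $K$, the load, the demand rates and the production functions, and indexability is not required. Without the stocking condition, the benchmark increases by at most the cost of holding one unit of each product. We also show that no index heuristic has such a guarantee. There are problems, with $\kappa=1$ and products on widely separated scales, in which every policy coordinated by a single resource charge costs $\Omega(\sqrt{K/\log K})$ times the optimum.

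**Keywords** Approximation guarantee · Backordering · Dynamic resource allocation · Index heuristic · Make-to-stock policy · Queueing control

**Mathematics Subject Classification** 90B30 · 90B22 · 90C40

## 1 Introduction

This paper concerns a facility in which one resource is shared dynamically among $K$ products, each made to stock against its own random demand. Extra resource speeds up a product, but with diminishing returns. The aim is to minimise the average cost of inventory and backorders.

The model is due to Hodge and Glazebrook [8]. Following Whittle [17], they replace the resource constraint by a charge, solve the resulting single product problems, and allocate resource greedily according to *fair charges*, or indices. Their heuristic is excellent in experiments with two and four products. They also show that indices can fail to exist, even when storage and backordering are unlimited, and they propose ways of choosing among competing fair charges in that event. Two questions remain. Is there a simple policy which is provably good, whether or not the products are indexable? Can a suitable choice of fair charges supply one?

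The theory available for these questions is largely asymptotic. Weber and Weiss [15] establish conditions under which index policies become optimal as the number of projects grows, and Hodge and Glazebrook [9] extend this to several resource levels. Verloop [14] dispenses with indexability. Zhang et al. [18] allow all projects to differ, subject to bounded costs and a mixing assumption, and Hong et al. [10] obtain faster convergence for weakly coupled systems. Li et al. [11] treat concave speedup functions in a mean field limit. For the single machine make-to-stock problem, Wein [16] develops a heavy traffic approximation, while Veatch and Wein [13] combine indices with idling rules. None of this work bounds the suboptimality of a policy uniformly in the number of products, their relative sizes and the load.

Guha et al. [7] do obtain constant factor guarantees, for other classes of restless bandits. They also show that Whittle's index can be poor, as do Ghosh et al. [5]. That the *best* index policy can be suboptimal is shown for partially observed bandits in [7] and by Ortner et al. [12].

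We answer both questions for the model with unlimited storage and backordering. Theorem 1 gives an *echelon policy* whose cost is at most $O(1+\log\kappa)$ times optimal, provided that each product is worth stocking. Here $\kappa$ bounds the ratio, in either direction, between each product's backorder and holding cost rates. Theorem 2 shows that index heuristics can be worse than optimal by a factor of order $\sqrt{K/\log K}$. This holds even if the indices are tailored to the whole problem and are combined with an arbitrary idling rule. The obstacle is that a single charge cannot carry enough information between the products. The constants in both theorems are explicit but crude, and the examples behind Theorem 2 have products of exponentially different sizes.

The model and both theorems are presented in Sect. 2. Section 3 bounds the cost of every policy from below. Section 4 analyses the echelon policy and identifies the part of the optimal cost which the Lagrangian relaxation misses. Theorem 2 is proved in Sect. 5.

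Several ingredients have precedents. Bounding the workloads of nested sets of classes is the basis of the achievable region method; see Bertsimas et al. [2] and Glazebrook and Niño-Mora [6]. The trade-off between convex resource use and the length of one queue, and its attainment by policies with two drifts, appear in Berry and Gallager [1]. That fluctuations should be stored in cheap products is a theme of [16], and the term *echelon* is borrowed from Clark and Scarf [3].

## 2 The model

Demands for product $k$ form a Poisson stream of rate $\mu_k$, and the $K$ streams are independent. An action is a vector $\mathbf a\ge0$ with $\sum_k a_k\le S$. Under it, items of product $k$ are completed at rate $\lambda_k(a_k)$. Each $\lambda_k:[0,S]\to[0,\infty)$ is continuous, nondecreasing and concave, with $\lambda_k(0)<\mu_k<\lambda_k(S)$. The inventory vector $X\in\mathbb Z^K$ therefore has generator
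$$
\mathcal G_{\mathbf a}\phi(\mathbf i)=\sum_k\Big[\lambda_k(a_k)\{\phi(\mathbf i+\mathbf e_k)-\phi(\mathbf i)\}+\mu_k\{\phi(\mathbf i-\mathbf e_k)-\phi(\mathbf i)\}\Big].
$$
Product $k$ incurs costs at rate $f_k(i)=h_ki^++b_ki^-$, where $h_k,b_k>0$. We write
$$
c_k=\min\{h_k,b_k\},\qquad \kappa=\max_k\max\{b_k/h_k,\,h_k/b_k\}.
$$
A policy $\pi$ is any nonanticipating, possibly randomised, rule for choosing actions. From a fixed initial state, its cost is
$$
V^\pi=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\sum_kE f_k(X_k(t))\,dt ,
$$
and $V^{\rm opt}=\inf_\pi V^\pi$. Logarithms are natural.

Let $A_k(\lambda)$ be the least resource which yields production rate $\lambda$. This function is continuous, convex and strictly increasing on $[\lambda_k(0),\lambda_k(S)]$, and we set it to $+\infty$ elsewhere. We assume the stability condition
$$
s:=S-\sum_kA_k(\mu_k)>0 .
$$

**Definition 1** Product $k$ is *worth stocking* if $b_k\mu_k\ge h_k\{\lambda_k(S)-\mu_k\}$.

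When $\lambda_k(0)=0$, this says that a base stock of one is no worse than making to order if the product has sole use of the facility. With the cost rates of the main study in [8], it holds whenever $\lambda_k(S)\le7501\mu_k$.

*Remark 1* In [8] resource levels are integers. That case is included by interpolating each $\lambda_k$ linearly. To implement a fractional action, draw $\zeta$ uniformly from $[0,1)$ and give product $k$ the amount $\lfloor\zeta+\sum_{j\le k}a_j\rfloor-\lfloor\zeta+\sum_{j<k}a_j\rfloor$. This is admissible, and it rounds each $a_k$ to an adjacent integer without bias. If $\zeta$ is redrawn at every epoch of the uniformised chain, the law of the inventory process is unchanged.

### 2.1 Resource bands and the echelon policy

Let $r_k\in(0,\infty)$ be a subgradient of $A_k$ at $\mu_k$, and define the nonnegative convex function
$$
B_k(u)=A_k(\mu_k+u/r_k)-A_k(\mu_k)-u .
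$$
It measures the resource lost to diminishing returns when $r_kX_k$ is given drift $u$. The drifts $u_k=r_k\{\lambda_k(a_k)-\mu_k\}$ which admissible actions can produce are exactly those satisfying
$$
\sum_k\{u_k+B_k(u_k)\}\le s. \tag{1}
$$
Put $q_k=\mu_kr_k^2$ and $g_k=c_k/r_k$. Label the products so that $g_1\ge\dots\ge g_K$, and let $g_{K+1}=0$ and $Q_k=\sum_{j\le k}q_j$.

A vector $\mathbf v>0$ is a set of *bands* if
$$
\sum_k\{B_k(v_k)+B_k(-v_k)\}\le s. \tag{2}
$$
This forces $v_k\le r_k\mu_k$. For $0\le k\le K$ write $s_k=s+\sum_{j>k}v_j$, and define
$$
F_1(\mathbf v)=\sum_k\frac{g_kq_k}{v_k},\qquad F_2(\mathbf v)=\sum_k(g_k-g_{k+1})\frac{Q_k}{s_k},\qquad \Phi=\min_{\mathbf v}\{F_1(\mathbf v)+F_2(\mathbf v)\}. \tag{3}
$$
The minimisation is over bands. It is a feasible convex programme, and the minimum is attained because the objective diverges as any $v_k\to0$.

Given bands, assign to product $k$ the time scale
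$$
T_k=\max\{q_k/v_k^2,\ Q_k/s_k^2\}.
$$
Write $j\prec k$ if $T_j<T_k$, or if $T_j=T_k$ and $j<k$. Let
$$
t_k=s+\sum_{j\succ k}v_j,\qquad \bar t_k=t_k+v_k,\qquad \beta_k=1-\frac{t_k^2}{\bar t_k^{\,2}},\qquad d_k=\frac{v_kt_k}{4\bar t_k}.
$$

**Definition 2 (Echelon policy)** Take bands which attain $\Phi$, and let $x_k=r_k(X_k-z_k)$, where the target stocks $z_k$ are given by (10) below. Passing through the products in the order $\prec$, compute
$$
\eta_k=x_k+\beta_k\sum_{j\prec k}x_j,\qquad u_k=-d_k\operatorname{sgn}(\eta_k)-\beta_k\sum_{j\prec k}u_j , \tag{4}
$$
where $\operatorname{sgn}(0)=0$. Allocate $A_k(\mu_k+u_k/r_k)$ to product $k$, and idle any remaining resource.

Each product thus offsets a fixed fraction of the net drift of the faster products, and steers one linear combination of stocks towards zero. A decision takes $O(K)$ operations. We write $V^E$ for the cost of this policy.

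**Theorem 1** *The echelon policy is admissible, and*
$$
\frac1{12}\Big(\Phi-4\sum_kc_k\Big)\le V^{\rm opt}\le V^E\le120(3+2\log\kappa)\,\Phi .
$$
*If every product is worth stocking, then $\Phi\le16V^{\rm opt}$, and hence*
$$
V^E\le1920(3+2\log\kappa)\,V^{\rm opt}.
$$

### 2.2 Index heuristics and single charge policies

**Definition 3** An admissible policy is a *single charge policy* if
$$
a_k(t)=\alpha_k(X_k(t),W(t)),\qquad 1\le k\le K,
$$
where each $\alpha_k(i,\cdot):\mathbb R\to[0,S]$ is nonincreasing and $W$ is a real nonanticipating process.

The functions $\alpha_k$ may depend on all the problem data, and need not be monotone in $i$. The charge $W(t)$ may depend on the entire history.

*Remark 2* Suppose that units of resource are allocated greedily according to any tables $W_k(a,i)$, with ties between products broken in a fixed order and with any rule for stopping early. Replacing each table by its running minimum in $a$ leaves the order of allocation unchanged. The units allocated are then those ranked no lower than the last one chosen. The possible ranks form a countable ordered set, so they can be coded by real numbers, and the rank of that last unit serves as $W(t)$.

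Definition 3 therefore covers the greedy index heuristic of [8] and its variants for non-indexable products. It covers static allocations. With the same tie-breaking, it also covers every rule which maximises a sum $\sum_k\lambda_k(a_k)w_k(X_k)$, such as the myopic and one-step improvement heuristics of [8].

**Theorem 2** *For each $K\ge2$ there is a problem with $K$ products, all worth stocking and with $h_k=b_k=1$, in which $V^E\le1080K$, whereas every single charge policy $\pi$ has*
$$
V^\pi\ge\frac{K^{3/2}}{20\sqrt{\log K}} .
$$

## 3 A lower bound for every policy

We first replace a policy by a steady state. The proof of the following lemma is in Appendix A.

**Lemma 1** *If $V^\pi<\infty$, there is a random pair $(X,\mathbf a)$, with $\mathbf a$ admissible, such that $\sum_kEf_k(X_k)\le V^\pi$ and*
$$
E\,\mathcal G_{\mathbf a}\phi(X)=0 \tag{5}
$$
*for every $\phi$ of at most linear growth. If $\pi$ is a single charge policy, we may further suppose that $a_k=\tilde\alpha_k(X_k,\zeta)$, where $\zeta$ is uniform on $(0,1)$ and each $\tilde\alpha_k(i,\cdot)$ is monotone.*

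The variable $\zeta$ need not be independent of $X$. For the rest of this section we fix such a pair and write $\Lambda_k=\lambda_k(a_k)$ and $u_k=r_k(\Lambda_k-\mu_k)$.

**Lemma 2** *For each product $k$:*

*(a) $E\Lambda_k=\mu_k$, and $E[(\Lambda_k-\mu_k)I(X_k<i)]=\mu_kP(X_k=i)$ for all $i$;*

*(b) $p_k:=\max_iP(X_k=i)\ge(4E|X_k|+1)^{-1}$;*

*(c) if the product is worth stocking, then $Ef_k(X_k)\ge h_k$.*

*Proof* For (a), apply (5) to $X_k$ and to $\min\{X_k,i\}$.

For (b), add to $X_k$ an independent variable which is uniform on $(-\frac12,\frac12)$. The sum has density at most $p_k$, so
$$
E|X_k|+\tfrac14\ge\int_0^\infty(1-2p_kt)^+dt=\frac1{4p_k}.
$$

For (c), part (a) gives $\mu_kP(X_k\le i)\le\lambda_k(S)P(X_k\le i-1)$. Iterating and summing,
$$
EX_k^-\ge\frac{\mu_k}{\lambda_k(S)-\mu_k}P(X_k\le0).
$$
Since also $EX_k^+\ge P(X_k\ge1)$, the result follows. □

The next result shows that every policy implicitly chooses bands.

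**Proposition 1** *For every policy $\pi$, $\Phi\le12V^\pi+4\sum_kc_k$.*

*Proof* We may assume that $V^\pi<\infty$. Define
$$
v_k=Eu_k^+=Eu_k^-,\qquad w_k=r_k\big(E|X_k|+\tfrac13\big).
$$
By Lemma 2(a), $v_k\ge r_k\mu_kp_k>0$. By Lemma 2(b),
$$
q_k/v_k\le r_k(4E|X_k|+1)\le4w_k. \tag{6}
$$
Since $B_k(0)=0$, Jensen's inequality gives
$$
B_k(v_k)+B_k(-v_k)\le EB_k(u_k^+)+EB_k(-u_k^-)=EB_k(u_k).
$$
Taking expectations in (1) now shows that $\mathbf v$ satisfies (2).

Fix $k$, and write $Y=\sum_{j\le k}r_jX_j$, $U=\sum_{j\le k}u_j$ and $H=\sum_{j\le k}w_j$. By (1), $U\le s+\sum_{j>k}u_j^-$. As $EU=0$, it follows that $E|U|=2EU^+\le2s_k$.

Let $\phi$ satisfy $\phi(0)=\phi'(0)=0$ and $\phi''(y)=(1-|y|/(2H))^+$, so that $|\phi'|\le H$. Its Taylor remainder $D(y,r)=\phi(y+r)-\phi(y)-r\phi'(y)$ is nonnegative, and for $r>0$,
$$
D(y,-r)=\int_0^r(r-t)\phi''(y-t)\,dt\ge\frac{r^2}2\Big(1-\frac{|y|+r/3}{2H}\Big).
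$$
For $j\le k$ we have $E|Y|+r_j/3\le H$, and hence $ED(Y,-r_j)\ge r_j^2/4$. Applying (5) to $\phi(Y)$,
$$
0=E[U\phi'(Y)]+\sum_{j\le k}E\big[\mu_jD(Y,-r_j)+\Lambda_jD(Y,r_j)\big]\ge-2Hs_k+\frac{Q_k}4 .
$$
Thus $Q_k/s_k\le8\sum_{j\le k}w_j$. Multiplying by $g_k-g_{k+1}$ and summing gives $F_2(\mathbf v)\le8\sum_kg_kw_k$. Together with (6), this yields
$$
\Phi\le12\sum_kg_kw_k=12\sum_kc_kE|X_k|+4\sum_kc_k\le12V^\pi+4\sum_kc_k. \qquad\square
$$

## 4 Performance of the echelon policy

### 4.1 Admissibility and cost

We shall repeatedly use two facts. If $j$ immediately precedes $k$ in the order $\prec$, then $t_j=\bar t_k$. Also,
$$
\beta_k\bar t_k=(\bar t_k^{\,2}-t_k^2)/\bar t_k\le2v_k. \tag{7}
$$

**Lemma 3** *The drifts in (4) satisfy (1) in every state, and the production rate of product $k$ is at most $7\mu_k/4$.*

*Proof* We show by induction along $\prec$ that $|\sum_{j\preceq k}u_j|\le t_k/4$. If $|\sum_{j\prec k}u_j|\le\bar t_k/4$, which is trivial for the first product, then
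$$
\Big|\sum_{j\preceq k}u_j\Big|\le(1-\beta_k)\frac{\bar t_k}4+d_k=\frac{t_k^2+v_kt_k}{4\bar t_k}=\frac{t_k}4 .
$$
For the last product this gives $\sum_ku_k\le s/4$.

By (7), $|u_k|\le d_k+\beta_k\bar t_k/4\le3v_k/4$. Convexity and (2) then give $\sum_kB_k(u_k)\le3s/4$, and (1) follows. The bound on production rates holds because $v_k\le r_k\mu_k$. □

Let $n(k)$ be the largest label in $\{j:j\preceq k\}$. Every product with a larger label comes after $k$, and $T_{n(k)}\le T_k$. Therefore
$$
t_k\ge s_{n(k)},\qquad \sum_{j\preceq k}q_j\le Q_{n(k)}\le T_ks_{n(k)}^2. \tag{8}
$$
Define
$$
\ell_k=T_k\frac{v_ks_{n(k)}}{v_k+s_{n(k)}},\qquad \gamma_{kj}=\frac{\bar t_k^{\,2}-t_k^2}{t_j^2},\qquad L_k=\ell_k+\sum_{j\prec k}\gamma_{kj}\ell_j . \tag{9}
$$
The target stocks in Definition 2 are the real numbers
$$
z_k=\frac{60L_k}{r_k}\log\frac{b_k}{h_k}. \tag{10}
$$
We write $\overline E[Z]$ for $\limsup_{\tau\to\infty}\tau^{-1}\int_0^\tau EZ(t)\,dt$ under the echelon policy.

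**Lemma 4** *For each $k$, $\overline E[\cosh(\eta_k/(60\ell_k))]\le2$.*

*Proof* By (4), the drift of $\eta_k$ is exactly $-d_k\operatorname{sgn}(\eta_k)$. By (8),
$$
d_k\ge\ell_k/(4T_k). \tag{11}
$$
A transition of product $j\preceq k$ changes $\xi=\eta_k/\ell_k$ by $\pm\epsilon_j$, where $\epsilon_k=r_k/\ell_k$ and $\epsilon_j=\beta_kr_j/\ell_k$ for $j\prec k$. Other transitions leave it unchanged.

Write $\sigma=s_{n(k)}$, $\theta=v_k/(v_k+\sigma)$ and $\beta=\theta(2-\theta)$. Then $\beta_k\le\beta$ by (8). Also $1-\beta^2=(1-\theta)^2(1+\beta)$ and $(1-\theta)v_k=\theta\sigma=\ell_k/T_k$. Using (8) and $q_k\le T_kv_k^2$,
$$
\begin{aligned}
q_k+\beta_k^2\sum_{j\prec k}q_j&\le(1-\beta^2)T_kv_k^2+\beta^2T_k\sigma^2\\
&=T_k\theta^2\sigma^2\{1+\beta+(2-\theta)^2\}=(5-2\theta)\,\ell_k^2/T_k .
\end{aligned}
$$
Moreover $\mu_jT_k\ge\mu_jT_j\ge(\mu_jr_j/v_j)^2\ge1$ for $j\preceq k$. We conclude that
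$$
\sum_{j\preceq k}\mu_j\epsilon_j^2\le5/T_k,\qquad \max_{j\preceq k}\epsilon_j\le\sqrt5. \tag{12}
$$

Let $\delta=1/60$. By Lemma 3, product $j$ makes transitions at rate at most $11\mu_j/4$. Taylor's theorem, (11) and (12) give
$$
T_k\,\mathcal G\cosh(\delta\xi)\le-\frac\delta4|\sinh(\delta\xi)|+\frac{55}8\delta^2e^{\delta\sqrt5}\cosh(\delta\xi)\le\frac\delta8\{2-\cosh(\delta\xi)\}. \tag{13}
$$
The last step uses $55\delta e^{\delta\sqrt5}<1$ and $|\sinh y|\ge\cosh y-1$. Rates and jumps are bounded, so exponential moments are finite and Dynkin's formula applies. Integrating (13) over $[0,\tau]$, dividing by $\tau$ and letting $\tau\to\infty$ proves the result. □

**Lemma 5** $\sum_kg_kL_k\le4\Phi$.

*Proof* Call product $k$ *type I* if $T_k=q_k/v_k^2$, and *type II* otherwise.

Suppose that $k$ is of type I. Then $\ell_k\le T_kv_k=q_k/v_k$. For $j\prec k$, (8) gives $\ell_j\le T_kv_jt_j/\bar t_j$, which is to say $\ell_j/t_j^2\le T_k(1/t_j-1/\bar t_j)$. These bounds telescope, and by (7),
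$$
\sum_{j\prec k}\gamma_{kj}\ell_j\le(\bar t_k^{\,2}-t_k^2)\frac{T_k}{\bar t_k}\le\frac{2q_k}{v_k}. \tag{14}
$$

Suppose that $k$ is of type II. If $j\prec k$, then $Q_j/s_j^2\le T_j\le T_k=Q_k/s_k^2$. Since $Q_j/s_j^2$ is strictly increasing in $j$, we have $j<k$. Hence $g_j\ge g_k$ and $n(k)=k$, so that
$$
\ell_k=Q_k\Big(\frac1{s_k}-\frac1{s_{k-1}}\Big)\le\frac{Q_k}{s_k}-\frac{Q_{k-1}}{s_{k-1}} .
$$
The right-hand side is nonnegative for every product. Its sum over all products, with weights $g_k$, is $F_2$. Combining the two types gives $\sum_kg_k\ell_k\le F_1+F_2=\Phi$.

Finally, $\sum_{k\succ j}\gamma_{kj}=(t_j^2-s^2)/t_j^2\le1$, and so
$$
\sum_{k\text{ of type II}}g_k\sum_{j\prec k}\gamma_{kj}\ell_j\le\sum_jg_j\ell_j\sum_{k\succ j}\gamma_{kj}\le\Phi .
$$
With (14), we obtain $\sum_kg_kL_k\le\Phi+2F_1+\Phi\le4\Phi$. □

*Proof of Theorem 1* Admissibility is Lemma 3. The lower bounds follow from Proposition 1 and Lemma 2(c). It remains to bound $V^E$.

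From (4),
$$
\frac1{t_k^2}\sum_{j\preceq k}x_j=\frac{\eta_k}{t_k^2}+\frac1{\bar t_k^{\,2}}\sum_{j\prec k}x_j .
$$
Iterating gives $\sum_{j\prec k}x_j=\bar t_k^{\,2}\sum_{j\prec k}\eta_j/t_j^2$, and hence $x_k=\eta_k-\sum_{j\prec k}\gamma_{kj}\eta_j$. By (9), $x_k/L_k$ is a convex combination of the variables $\pm\eta_j/\ell_j$. Lemma 4 therefore shows that $Z=x_k/(60L_k)$ satisfies $\overline E[\cosh Z]\le2$.

Suppose that $b_k\ge h_k$; the other case is symmetric. With $m=60L_k/r_k$ we have $X_k=m\{Z+\log(b_k/h_k)\}$. Since $y^+\le e^{y-1}$,
$$
f_k(X_k)\le mh_k\Big\{\log\frac{b_k}{h_k}+e^{Z-1}+e^{-Z-1}\Big\}\le60g_kL_k\Big(\log\kappa+\frac2e\cosh Z\Big).
$$
As $4/e<3/2$, it follows that
$$
\overline E[f_k(X_k)]\le30(3+2\log\kappa)\,g_kL_k. \tag{15}
$$
Summing over $k$ and applying Lemma 5 completes the proof. □

### 4.2 The part of the cost seen by the Lagrangian relaxation

Let $V^{\rm rel}$ be the optimal cost when each $a_k$ lies in $[0,S]$ and only the long-run average of $E\sum_ka_k$ is limited to $S$. This is the relaxation from which the indices of [8] are derived. Let $\Phi_1$ be the minimum of $F_1$ over bands.

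**Corollary 1** $\ \frac14(\Phi_1-\sum_kc_k)\le V^{\rm rel}\le30(3+2\log\kappa)\Phi_1$.

*Proof* For the relaxed problem, Lemma 1 holds with $E\sum_ka_k\le S$ in place of admissibility. The derivations of (6) and (2) in Proposition 1 need no more than this, and they give the lower bound.

For the upper bound, take bands attaining $\Phi_1$ and use $u_k=-\frac14v_k\operatorname{sgn}(x_k)$, with $L_k=q_k/v_k$ in (10). Then (11) and (12) hold with $\eta_k=x_k$, $\ell_k=L_k$ and $T_k=q_k/v_k^2$, only product $k$ contributing jumps. Hence (13) and (15) hold. By (13), $E|x_k(t)|$ is bounded, so the time average of $Eu_k$ tends to zero. The average resource constraint now follows from (2). □

Thus $F_1$ reflects the cost of regulating each product separately. The term $F_2$, which the relaxation misses, reflects the need to take extra resource from other products at the moment it is wanted.

*Example 1* Take $K\ge2$ copies of a fixed product. Let its production function be twice continuously differentiable near $a^*=A(\mu)$, with $\lambda'(a^*)>0>\lambda''(a^*)$, and let $S=K(a^*+\varepsilon)$. Here $F_2=gq/\varepsilon$, and the optimal bands are equal and of order $\sqrt\varepsilon$. Uniformly in $K$ and in all sufficiently small $\varepsilon$,
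$$
V^{\rm opt}\asymp K\varepsilon^{-1/2}+\varepsilon^{-1},\qquad V^{\rm rel}\asymp K\varepsilon^{-1/2}.
$$

## 5 The limits of a single charge

*Example 2* Let $S=2^K$ and $\Theta=K^4$. For $1\le k\le K$ let
$$
h_k=b_k=1,\qquad \rho_k=2^{K-k},\qquad \mu_k=\Theta^{-k},\qquad \lambda_k(a)=\mu_k\min\{a/\rho_k,\,2\}.
$$
Every product is worth stocking. We have $s=1$ and $r_k=\rho_k/\mu_k$, the $g_k$ are decreasing, and $B_k$ vanishes on $[-\rho_k,\rho_k]$. The choice $v_k=\rho_k$ satisfies (2) and gives $s_k=\rho_k$. Since $g_kq_k=\rho_k$ and $Q_k\le2q_k$, we obtain $F_1\le K$ and $F_2\le2K$. By Theorem 1, $V^E\le1080K$.

The idea behind Theorem 2 is as follows. To control its stock, product $k$ must vary its use of resource with $X_k$. Faster products cannot offset this variation without building up large stocks or backlogs. Slower products must therefore do so, and they can learn about $X_k$ only through the charge. Monotonicity allows the charge to be rounded to $O(\log K)$ bits, which have to serve all $K$ products at once.

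We use Pinsker's inequality $\|P-P'\|_1^2\le2\,\mathrm{KL}(P\|P')$ and the chain rule for mutual information $\mathcal I$; see Cover and Thomas [4].

*Proof of Theorem 2* In Example 2, take a single charge policy of finite cost and the steady state of Lemma 1. Put $V=\sum_kE|X_k|\le V^\pi$. By Lemma 2(c), $V\ge K$, which proves the result for $K<60$. The result is also immediate if $V>K^2$. We therefore assume that $K\ge60$ and $V\le K^2$.

Let $y_k=\Lambda_k/\mu_k-1\in[-1,1]$. The variable $R=\sum_k\rho_ky_k$ is at most $1$ and has mean zero, so
$$
E|R|\le2. \tag{16}
$$

*Step 1: fast products are almost uncorrelated with slow ones.* Let $j<m\le K+1$, and let $\phi$ be a function of $X_m,\dots,X_K$ with $|\phi|\le1$. Product $l$ makes transitions at rate at most $3\mu_l$, so $|\mathcal G_{\mathbf a}\phi|\le6\sum_{l\ge m}\mu_l\le12\Theta^{-m}$. Applying (5) to $X_j\phi$ gives $\mu_jE[y_j\phi]=-E[X_j\mathcal G_{\mathbf a}\phi]$. Hence
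$$
|E[y_j\phi]|\le12V\Theta^{j-m}. \tag{17}
$$

*Step 2: slow products must respond to fast ones.* Let $i_k$ be a mode of $X_k$, write $X_{>k}=(X_{k+1},\dots,X_K)$, and put
$$
\psi_k=I(X_k<i_k)-P(X_k<i_k\mid X_{>k}),\qquad Z_k=\sum_{j>k}2^{k-j}y_j .
$$
Both lie in $[-1,1]$. Lemma 2(a), and (17) with $m=k+1$, give $E[y_k\psi_k]\ge p_k-12V/\Theta$. By (17) with $m=k$,
$$
\sum_{j<k}2^{k-j}|E[y_j\psi_k]|\le12V\sum_{n\ge1}(2/\Theta)^n\le48V/\Theta .
$$
Multiply the identity $R/\rho_k=\sum_{j<k}2^{k-j}y_j+y_k+Z_k$ by $\psi_k$ and take expectations. Using (16),
$$
p_k\le|E[Z_k\psi_k]|+\frac2{\rho_k}+\frac{60}{K^2}. \tag{18}
$$

*Step 3: the charge can be rounded.* By Lemma 1, $y_j=G_j(X_j,\zeta)$, where each $G_j(i,\cdot)$ is monotone with values in $[-1,1]$. Divide $(0,1)$ into $K^4$ equal intervals, and let $J$ be the midpoint of the one containing $\zeta$. For fixed $i$, the oscillations of $G_j(i,\cdot)$ over these intervals sum to at most $2$. Thus $E|G_j(i,\zeta)-G_j(i,J)|\le2/K^4$.

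Summing over $|i|\le K^3$, and using Markov's inequality for the remaining states,
$$
E|y_j-G_j(X_j,J)|\le\frac{2(2K^3+1)}{K^4}+\frac{2V}{K^3}\le\frac8K .
$$
Consequently $\tilde Z_k=\sum_{j>k}2^{k-j}G_j(X_j,J)$ satisfies
$$
|\tilde Z_k|\le1,\qquad E|Z_k-\tilde Z_k|\le8/K. \tag{19}
$$

*Step 4: the rounded charge carries little information.* Condition on $X_{>k}$. Then $\tilde Z_k$ is a function of $J$, and $\psi_k$ is a function of $X_k$ with mean zero. Their product is bounded by $1$ in absolute value, and it would have mean zero if $J$ and $X_k$ were conditionally independent. Pinsker's and Jensen's inequalities therefore give
$$
|E[\tilde Z_k\psi_k]|\le\sqrt{2\,\mathcal I(X_k;J\mid X_{>k})}.
$$
By the chain rule, $\sum_k\mathcal I(X_k;J\mid X_{>k})=\mathcal I(X;J)\le4\log K$. By the Cauchy–Schwarz inequality,
$$
\sum_k|E[\tilde Z_k\psi_k]|\le\sqrt{8K\log K}. \tag{20}
$$

Now sum (18) over $k$, and use (19), (20) and $\sum_k2/\rho_k\le4$. Since $K\ge60$,
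$$
\sum_kp_k\le\sqrt{8K\log K}+13\le4\sqrt{K\log K}.
$$
On the other hand, Lemma 2(b) and the Cauchy–Schwarz inequality give
$$
\sum_kp_k\ge\frac{K^2}{4V+K}\ge\frac{K^2}{5V}.
$$
Hence $V\ge K^{3/2}/(20\sqrt{\log K})$, as required. □

*Remark 3* The linear pieces in Example 2 are inessential. The lower bound holds for any production functions in our model with $\lambda_k(a)\le\mu_k\min\{a/\rho_k,2\}$. In Example 2, the bands $v_k=\rho_k/2$ satisfy (2) strictly and give $F_1+F_2\le6K$. Under uniform approximation by concave functions, $s$, the $r_k$ and the $B_k(\pm\rho_k/2)$ all converge. Hence $\Phi\le7K$ for sufficiently close approximations from below which are smooth, strictly increasing and strictly concave, and the gap of order $\sqrt{K/\log K}$ persists.

## Appendix A: Steady states

*Proof of Lemma 1* Let $\nu_\tau$ be the law of $(X(t),\mathbf a(t))$ when $t$ is uniform on $[0,\tau]$. Since $V^\pi<\infty$ and the action set is compact, $\nu_\tau$ converges weakly along some sequence $\tau\to\infty$. Let $(X,\mathbf a)$ have the limiting law. Fatou's lemma gives $\sum_kEf_k(X_k)\le V^\pi$.

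For bounded $\phi$, Dynkin's formula gives $|\int\mathcal G\phi\,d\nu_\tau|\le2\|\phi\|_\infty/\tau$. The integrand is bounded and continuous in the state and action, so (5) holds. For $\phi$ of linear growth, truncate at $\pm n$ and let $n\to\infty$. Dominated convergence applies because rates are bounded and each $E|X_k|$ is finite.

For a single charge policy, consider the table $\omega(t)=(\alpha_k(i,W(t)))_{k,i}$. It lies in the compact metrisable space $[0,S]^{\{1,\dots,K\}\times\mathbb Z}$. Its possible values are totally ordered componentwise, and so is their closure $\mathcal C$. Include $\omega(t)$ in the definition of $\nu_\tau$. The conditions $\omega\in\mathcal C$ and $a_k=\omega_{k,X_k}$ are closed, so they hold in the limit.

The map $\omega\mapsto\sum_{k,i}2^{-|i|}\omega_{k,i}$ is continuous and strictly increasing on $\mathcal C$. Hence $\omega$ is a nondecreasing function of one real random variable. After enlarging the probability space to split atoms, that variable is its own quantile function evaluated at a uniform variable $\zeta$. This gives the stated representation. □
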